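# Reallocating Scarce Resources Among MDP Agents That Can Wait

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that act in separate Markov decision processes (MDPs) and share non-consumable resources, which may change hands in every round. We assume that rewards are nonnegative, that an action needs one unit each of at most $d$ resources, and that an agent can pause without changing state. For any discount factor $\gamma$ and integer $L\ge1$, we give a randomized policy that earns at least a $1/(6000\,dL)$ fraction of the best expected discounted welfare attainable in the first $T=L\lceil 1/(1-\gamma)\rceil$ rounds. Its expected running time is polynomial in the input size and $T$. The ratio does not depend on the discount factor or on the numbers of agents, states, and resources, even if there is only one unit of each resource. If rewards are private, while dynamics are known and instructions can be enforced, the policy yields an auction that is truthful in expectation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no ratio of smaller order than $dL$ can be achieved for all discount factors. Our main tool is a conflict-resolution protocol whose stationary distribution is explicit and can be sampled exactly.

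## 1. Introduction

When planning agents depend on the same equipment, the question of who gets the equipment cannot be separated from the question of what each agent will do with it. Dolgov and Durfee (2006) modeled this situation by MDPs whose actions are enabled by resources. They solved the two problems together with a mixed integer program and built a Vickrey–Clarke–Groves (VCG) auction on it.

Their resources are allocated once, before anyone acts, and they identify this assumption as critical. If resources change hands, the agents' processes become dependent, and exact planning takes place in the product of their state spaces. However, a one-shot allocation gives an agent permanent ownership of a machine that it may need only once. It is also hard even to approximate (Observation 1). This leaves a basic question: can scarce resources be shared over time, efficiently and truthfully, with a guarantee against the best centralized policy?

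We give a positive answer for agents that have nonnegative rewards and can pause. Let each action need one unit each of at most $d$ resources, and consider the first $L$ effective horizons, each of $\lceil1/(1-\gamma)\rceil$ rounds. Later rounds carry at most an $e^{-L}$ share of the discount weight. The standard linear relaxation requires the resource constraints to hold only in expectation. Our main result is that *every solution of this relaxation can be executed with no resource conflicts, scaled by known factors of order $1/(dL)$* (Theorem 1).

The scaling is exact and does not depend on the solution. When only rewards are private and instructions are enforceable, it therefore gives an $O(dL)$-approximate auction that is truthful in expectation (Theorem 2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this order is optimal among guarantees that hold for every $\gamma$ (Theorem 3).

The difficulty is that waiting destroys independence. One can preserve independence by discarding an agent at its first conflict, as in rounding methods for sparse packing programs (Bansal, Korula, Nagarajan, & Srinivasan, 2012), but this loses a factor proportional to the number of rounds. If agents queue instead, their delays depend on one another's trajectories. We use a last-come, first-served rule under which this dependence has an explicit stationary distribution. The controller starts in that distribution by simulating fictitious traffic. Each real agent then meets small expected delays along every one of its possible trajectories.

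Weakly-coupled MDPs and their relaxations have been studied at length (Meuleau et al., 1998; Adelman & Mersereau, 2008), and Wu and Durfee (2010) treat reallocation by integer programming. Recent guarantees concern systems whose supplies grow with the number of agents (Goldsztajn & Avrachenkov, 2024; Zhang, Hong, & Wang, 2025; Hong et al., 2026). They need no pause action, but do not cover many resource types with unit supplies. Constant factors are known for bandit problems with a single shared constraint per round (Farias & Madan, 2011; Ma, 2014). Packet scheduling (Leighton, Maggs, & Rao, 1994) handles many resources, but uses routes known in advance and allows a constant slowdown, which under discounting can cost a factor exponential in $L$. The dynamic pivot mechanism (Bergemann & Välimäki, 2010) allows richer private information than ours, but requires an optimal joint policy. We know of no earlier guarantee for our model that is independent of the discount factor and the size of the system, even for cooperative agents.

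Several ingredients come from earlier work. The stationary distribution is an analogue of the product form for preemptive last-come, first-served queues (Baskett, Chandy, Muntz, & Palacios, 1975; Kelly, 1979). We express it through heaps of pieces (Cartier & Foata, 1969; Viennot, 1986). Our sampler combines a decomposition into pyramids, also used by Abbes and Jugé (2017), with the branching argument of Moser and Tardos (2010). Discarding agents at random to equalize probabilities appears in Ma's work. Obtaining truthfulness from an exactly scaled relaxation is due to Lavi and Swamy (2011), and we follow Dughmi, Hartline, Kleinberg, and Niazadeh (2017) in using Bernoulli factories to make incentives exact.

Section 2 defines the model. Section 3 presents the protocol, and Section 4 uses it to build the policy and the auction. Section 5 gives the lower bound, and Section 6 discusses extensions and limitations. All proofs are in Appendix A.

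## 2. Weakly-Coupled MDPs with Reallocation

There are $n$ agents. Agent $m$ has a finite MDP $\langle\mathcal S,\mathcal A,p^m,r^m,\alpha^m\rangle$, with transition function $p^m$, reward function $r^m$, and initial distribution $\alpha^m$. The common discount factor is $\gamma\in(0,1)$. Resource $o\in\mathcal O$ has supply $\widehat\rho(o)\in\{1,\dots,n\}$. All data are rational. We assume the following.

1. **Weak coupling.** Initial states are independent, and transitions are independent given the current states and actions.
2. **Binary requirements.** Action $a$ of agent $m$ needs one unit of each resource in a set $R^m(a)$, where $|R^m(a)|\le d$ and $d\geq 1$.
3. **Reallocation.** A joint policy may be randomized and history-dependent. It is *feasible* if, with probability one, in every round at most $\widehat\rho(o)$ agents execute actions that need $o$.
4. **Waiting.** There is a pause action $\bot$ that needs no resources, earns nothing, and leaves the state unchanged.
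5. **Nonnegative rewards.** $r^m\ge0$ for every $m$.

The running example of Dolgov and Durfee has such a pause action, although their general model does not require it. Their model also limits what an agent can hold. Here an agent holds only what its current action needs, so those limits are met by deleting the actions that exceed them.

Fix an integer $L\ge1$, and let
$$\Delta=\lceil 1/(1-\gamma)\rceil,\qquad T=L\Delta .$$
*Welfare* is the sum of the agents' discounted rewards. Let $\mathrm{OPT}$ be the best expected welfare of a feasible joint policy, and let $\mathrm{OPT}_T$ be the best when only rounds $0,\dots,T-1$ count. Let $\overline V$ be the largest optimal expected welfare over all joint starting states. Since $\gamma^\Delta\le1/e$,
$$\mathrm{OPT}_T\ \ge\ \mathrm{OPT}-e^{-L}\,\overline V. \tag{1}$$

A *fluid plan* is a nonnegative vector $x=(x^m_t(s,a))_{0\le t<T}$ satisfying
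$$
\begin{aligned}
\sum_a x^m_0(s,a)&=\alpha^m(s) &&\forall m,s,\\
\sum_a x^m_{t+1}(\sigma,a)&=\sum_{s,a}x^m_t(s,a)\,p^m(\sigma|s,a) &&\forall m,\sigma,\ t<T-1,\\
\sum_m\sum_{s}\sum_{a:\,o\in R^m(a)}x^m_t(s,a)&\le\widehat\rho(o) &&\forall o,t.
\end{aligned}\tag{2}
$$
Let $X$ be the polytope of fluid plans. The state-action probabilities of any feasible joint policy lie in $X$. Conversely, normalizing $x^m_t(s,\cdot)$ gives a Markov policy for agent $m$ whose state-action probabilities are $x^m_t$. (It pauses where $x^m_t(s,\cdot)=0$.) Running these policies together is usually infeasible.

**Example 1** *There are $n$ couriers and $n$ loading docks. Each delivery needs a uniformly random dock, revealed when the previous delivery ends. A courier is paid after $\Delta$ deliveries. Letting everyone work in every round is a fluid plan. If a fraction $q$ of the couriers work, each meets a conflict about once in $1/q$ rounds. Avoiding conflicts altogether thus calls for $q$ of order $1/\Delta$, although a short wait costs a courier very little.* □

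Both reallocation and waiting are needed for the guarantees we seek.

**Observation 1** *Fix $\varepsilon>0$ and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Even for $d=L=1$, no randomized polynomial-time algorithm approximates the optimal $T$-round welfare within $n^{1-\varepsilon}$ in either of these variants: (a) resources are allocated once; (b) Assumption 4 is dropped.*

**Proof:** See Appendix A.1. □

## 3. The Heap Protocol

This section resolves conflicts among arbitrary Markov chains of requests. We return to MDPs in Section 4.

### 3.1 Request Systems and Heaps

In a *request system*, agent $m$ has its own finite set $U^m$ of *types* and a Markov kernel $P^m$ on $U^m$, with a stationary distribution $\mu^m>0$. There is a finite set of *locks*. Type $u$ *claims* a set $K(u)$ of locks and *blocks* a set $B(u)\supseteq K(u)$. We require that a claim remain blocked for one more step:
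$$P^m(u,u')>0\ \Longrightarrow\ K(u)\subseteq B(u'). \tag{3}$$

We also give each agent a new private lock $\star_m$, and write $B^+(u)=B(u)\cup\{\star_m\}$ for $u\in U^m$. For a parameter $q>0$, the *weight* of a type and the *load* of a lock are
$$w(u)=q\,\mu^m(u),\qquad \lambda(z)=\sum_{u:\,z\in B^+(u)}w(u).$$
In particular, $\lambda(\star_m)=q$. The system is *$\eta$-light* if
$$q\le\tfrac18\qquad\text{and}\qquad\sum_{z\in B(u)}\lambda(z)\le\eta\le\tfrac18\quad\text{for every type }u. \tag{4}$$

Two types *overlap* if their sets $B^+$ intersect. A *heap* is a finite word of types, where words are identified if they differ by swaps of adjacent letters that do not overlap. The letters are its *pieces*. A piece lies *above* each earlier piece that it overlaps, and we extend this relation transitively. Concatenation is written $h\cdot h'$.

The private lock makes the pieces of one agent totally ordered. The highest is that agent's *current* piece. An agent may have no pieces.

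The weight $w(h)$ of a heap is the product of the weights of its pieces.

**Lemma 1** *In an $\eta$-light system, $Z=\sum_h w(h)$ is finite. The distribution $\nu(h)=w(h)/Z$ can be sampled exactly in expected time polynomial in the size of the system.*

**Proof:** See Appendix A.2. □

### 3.2 The Protocol and Its Properties

The protocol starts with a heap drawn from $\nu$. Each round has two stages.

1. **Turns.** Agents $1,\dots,n$ take turns. If $m$ has a current piece $u$ with nothing above it, the heap has the form $h\cdot u$. Agent $m$ then *moves*: it draws $u'\sim P^m(u,\cdot)$ and replaces the heap by $h\cdot u'$. We say that it *lays* $u'$. Otherwise, its turn changes nothing.
2. **Grants.** A current piece $u$ is *granted* unless some current piece $v$ above it has $K(u)\cap K(v)\ne\varnothing$.

Pieces that are not current never move. They are included because they make $\nu$ easy to sample.

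**Example 2** *In round 0, courier 1 and then courier 2 lay pieces claiming the same dock. Courier 2 is granted. In round 1, courier 2 moves on to another dock. Its new piece blocks the first dock without claiming it, so courier 1 is granted. If courier 2 does not return, its move in round 2 uncovers courier 1, who moves in round 3.* □

To describe delays along a given trajectory, fix an agent $m$ and a path $u_0,\dots,u_t$ of its chain. The *prescribed run* for this path begins in round 0, just after $m$'s turn, with heap $h\cdot u_0$, where $h\sim\nu$. It follows the protocol, except that $m$'s next moves lay $u_1,\dots,u_t$. Let $N_j\ge1$ be the number of rounds from the laying of $u_j$ to $m$'s next move.

**Lemma 2** *In an $\eta$-light system, the protocol has the following properties.*

*(a) Pieces granted in the same round have disjoint claims. If an agent's current piece is not granted in a round, the agent does not move in the next round. This holds from any starting heap.*

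*(b) For every round, type $u\in U^m$, and heap $h$, the probability that $m$ moves in that round and produces $h\cdot u$ is $w(u)\,\nu(h)$.*

*(c) In every prescribed run, $\mathbb E[N_j]\le1+3\eta$ for every $j$.*

**Proof:** See Appendix A.3. □

By (a), a request is granted before its successor has to be chosen, so the protocol never needs to see an agent's future. By (c), the slowdown tends to one as the load tends to zero. This is what makes the protocol suitable for discounted rewards.

## 4. Multiagent Resource Reallocation

Define
$$f(j)=\frac1\Delta\sum_{j\le i<\Delta}\gamma^i,\qquad \beta=\frac{T}{T+2},\qquad c_t=\frac{f(0)\,\beta^{t+1}\gamma^t}{384\,dL},$$
where an empty sum is zero. From $\gamma^i\ge1-i(1-\gamma)$ and $(\Delta-1)(1-\gamma)<1$ we get $f(0)\ge1/2$. Also $\beta^T\ge e^{-2}$ and $768e^2<6000$. Hence
$$c_t\ \ge\ \frac{\gamma^t}{6000\,dL}\qquad(0\le t<T). \tag{5}$$

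**Theorem 1** *Under Assumptions 1–4, every fluid plan $x\in X$ has a feasible joint policy such that, for all $m$, $s$, and $a\ne\bot$,*
$$\sum_{\tau\ge0}\gamma^\tau\Pr[\,m\text{ executes }a\text{ in state }s\text{ in round }\tau\,]\ =\ \sum_{t<T}c_t\,x^m_t(s,a). \tag{6}$$
*All agents pause from round $T+\Delta$ on. For rational $x$, the policy runs in expected time polynomial in $T$ and the sizes of the instance and $x$.*

**Proof:** The policy is described in Section 4.1 and analyzed in Appendix A.4. □

### 4.1 Executing a Fluid Plan

**Episodes.** Name the units of resource $o$ by the pairs $(o,i)$ with $0\le i<\widehat\rho(o)$. An *episode* of agent $m$ consists of a trajectory $s_0,a_0,\dots,s_T,a_T$ and an independent uniform seed $\theta\in[0,1)$. The trajectory follows the Markov policy given by $x^m$, and we set $a_{-1}=a_T=\bot$. Step $t$ asks for the units
$$C_t=\{(o,\lfloor\theta\widehat\rho(o)\rfloor):o\in R^m(a_t)\}.$$
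The fractions with denominator at most $n$ divide $[0,1)$ into at most $n^2$ intervals. We record only the interval that contains $\theta$.

The type at step $t$ is $u_t=(t,\theta,s_t,a_t,a_{t-1})$. After step $T$, an independent episode begins. This defines a Markov chain on the polynomially many types of positive probability. Its stationary distribution gives a step-$t$ type $u$ the mass $\Pr[u_t=u]/(T+1)$.

**Locks.** A lock is a unit paired with an integer time stamp. Set
$$K(u_t)=C_t\times\{\lfloor t/\Delta\rfloor,\ \lfloor t/\Delta\rfloor+1\},\qquad B(u_t)=K(u_t)\cup K(u_{t-1}),$$
with $K(u_{-1})=\varnothing$. Both sets are determined by $u_t$. Condition (3) holds, including between episodes, because $K(u_T)=\varnothing$. Finally, let
$$\omega=\frac1{384\,dT},\qquad q=(T+1)\,\omega .$$
We verify in Appendix A.4 that this system is $\eta$-light with $\eta=1/(24L)$.

**Equalizing the cost of delay.** In the prescribed run for $u_0,\dots,u_t$, let $t+W_t$ be the first round in which $u_t$ is granted. Define
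$$F_t=\mathbb E[f(W_t)],\qquad F_{-1}=f(0),\qquad b_t=\beta\,F_{t-1}/F_t. \tag{7}$$
These numbers depend on the agent and on $u_0,\dots,u_t$. We will show that $0<b_t<1$, and that a coin of bias $b_t$ can be tossed exactly without computing $b_t$.

**The policy.** The controller simulates the protocol for $T+\Delta$ rounds, one per real round. A real agent pauses unless told otherwise.

1. If $m$ lays a step-0 piece in a round $i<\Delta$, the real agent *adopts* that episode and becomes *active*. The initial state of the episode is read from the real agent.
2. Suppose the piece $u_t$ of an active agent, with $t<T$, is first granted in round $\tau$. If $\tau-t<\Delta$ and a fresh coin of bias $b_t$ shows heads, the agent receives $C_t$ for this round and executes $a_t$. Otherwise it becomes inactive forever. It also becomes inactive after step $T-1$.
3. When $m$ next moves, $s_{t+1}$ is read from the real agent if $a_t$ was executed. All other transitions are simulated.

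### 4.2 A Truthful Auction

Now suppose that each reward function is private. The auctioneer knows the transition functions, initial distributions, and resource requirements. It observes states, and participants are bound to follow its instructions. Agents are risk-neutral, have quasi-linear utilities, and receive zero if they stay out.

Each agent reports a nonnegative reward function $\tilde r^m$ that vanishes on $\bot$. Let
$$\tilde v^m(x)=\sum_{t<T}\sum_{s,a}c_t\,x^m_t(s,a)\,\tilde r^m(s,a).$$
The auctioneer finds $x^*\in X$ maximizing $\sum_m\tilde v^m(x)$ and executes it by Theorem 1. At the outset it charges agent $m$
$$\max_{x\in X}\sum_{m'\ne m}\tilde v^{m'}(x)\ -\ \sum_{m'\ne m}\tilde v^{m'}(x^*). \tag{8}$$

**Theorem 2** *Under Assumptions 1–5 and the conditions above, reporting truthfully maximizes each agent's expected utility, whatever the others report. Payments are nonnegative, as are the expected utilities of truthful agents. The auction runs in expected time polynomial in the input size and $T$. Under truthful reports, its expected welfare is at least*
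$$\frac{\mathrm{OPT}_T}{6000\,dL}\ \ge\ \frac{\mathrm{OPT}-e^{-L}\,\overline V}{6000\,dL}.$$

**Proof:** See Appendix A.5. □

In particular, suppose that a bound $\overline V\le\Gamma\cdot\mathrm{OPT}$ is known, with $\Gamma\geq 1$. Taking $L=\lceil\ln 2\Gamma\rceil$ gives an $O(d\log 2\Gamma)$ approximation to the infinite-horizon optimum. This benchmark is at least the value of the best one-shot allocation.

## 5. Limits of Approximation

The dependence on $d$ and $L$ cannot be avoided, even without uncertainty or incentives. Here a policy is *efficient* if each decision takes expected time polynomial in the instance size and the round number.

**Theorem 3** *There is a constant $k_0$ with the following property. Fix $d$, $L$, $\gamma$, and positive integers $\ell$ and $D$ such that*
$$k:=d\ell\ge k_0,\qquad \gamma^D\le k^{-2},\qquad \ell D\le T.$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient feasible policy has expected welfare at least $(52/k)\,\mathrm{OPT}_T$ on all instances satisfying Assumptions 1–5. This holds even for deterministic MDPs with unit supplies.*

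**Proof:** See Appendix A.6. □

Suppose $dL$ is large. For $\gamma\le(dL)^{-2}$, take $D=1$ and $\ell=L$. This excludes the ratio $dL/52$, so Theorem 2 is optimal up to a constant among guarantees that are uniform in $\gamma$.

For any fixed $\gamma$, let $J=\lceil2\ln(dL)\rceil$ and suppose $L\ge J$. Taking $D=J\Delta$ and $\ell=\lfloor L/J\rfloor$ gives the lower bound $\Omega(dL/\log(dL))$.

## 6. Extensions, Limitations, and Conclusions

Theorem 1 treats each agent separately. Given the state-action probabilities of any feasible joint policy, it provides every agent at once with at least $1/(6000\,dL)$ of that agent's $T$-round value, if rewards are nonnegative. For cooperative agents, the same ratio therefore holds for max-min fairness, by changing the objective of the linear program.

The constant is large, and the policy admits only a small fraction of the agents. We offer it as a worst-case result and have not evaluated it experimentally. Its ratio does not improve with larger supplies, and its running time is polynomial in $1/(1-\gamma)$ rather than in the encoding length of $\gamma$.

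Our incentive model is also narrower than that of Dolgov and Durfee, whose bidders may misreport their dynamics and act without supervision. Whether the ratio $O(dL)$ is attainable with reallocation in that model remains open.

Within these limits, allowing reallocation makes approximation easier. For agents that can wait and have nonnegative rewards, with $d$ and $L$ fixed, the best one-shot allocation is hard to approximate within $n^{1-\varepsilon}$. The larger $T$-round welfare available under reallocation can be approximated within a constant factor.

## Appendix A. Proofs

### A.1 Proof of Observation 1

Take a graph with $n$ vertices and $E\ge1$ numbered edges. Create an agent for each vertex and a unit-supply resource for each edge. Each agent has a chain of $E$ steps, and only the last earns a reward, equal to 1. Step $j$ needs resource $j$ if edge $j$ is incident to the agent's vertex, and needs nothing otherwise. Let $\gamma=1-1/(E+1)$, so that $T=E+1$ when $L=1$.

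In variant (a), an agent can finish only if it owns all its incident edges. For variant (b), let an agent that fails to perform its next step enter an absorbing state with no reward. Every finishing agent then performs step $j$ in the same round.

In both variants the finishing agents form an independent set, and every independent set can finish without delay. The optimum is thus $\gamma^{E-1}$ times the independence number. Repeated runs of an approximate policy would produce a correspondingly large independent set. But approximating the independence number within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman, 2007). □

### A.2 Proof of Lemma 1

We use three standard facts about heaps (Cartier & Foata, 1969; Viennot, 1986).

- Concatenation is cancellative.
- If $Q$ is an upward-closed set of pieces of $h$, then $h=(h\setminus Q)\cdot Q$.
- Repeatedly removing all minimal pieces divides a heap into *levels*. This is a bijection between heaps and finite sequences of nonempty sets of types in which no two types in a set overlap, and each type after the first set overlaps a type in the preceding set.

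A *pyramid* is a heap with exactly one minimal piece, its *base*.

**Growing a pyramid.** Order the locks, and start from the level $\{u\}$. Given the latest level $V$, each lock $z\in\bigcup_{v\in V}B^+(v)$ makes an independent choice. It proposes each type $v'$ with $z\in B^+(v')$ with probability $2w(v')$, and proposes nothing with the remaining probability $1-2\lambda(z)$.

If nothing is proposed, stop. Otherwise the proposals form the next level, provided that no two overlap and each was proposed by the least lock it shares with $V$. If either condition is violated, the procedure fails.

By (4), each piece produces at most $2(q+\eta)\le1/2$ proposals in expectation. Level $j$ is therefore reached with probability at most $2^{-j}$, counting the base as level 0. Each level has at most $n$ pieces.

Every pyramid $Q$ with base $u$ is produced by exactly one sequence of choices. Its probability $G(Q)$ is the product of a factor $2w(v)$ for each piece other than the base and a factor $1-2\lambda(z)$ for each empty choice. For any piece $v$,
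$$\prod_{z\in B^+(v)}(1-2\lambda(z))\ \ge\ 1-2(q+\eta)\ \ge\ \tfrac12 .$$
It follows that
$$G(Q)\ \ge\ \frac{w(Q)}{2\,w(u)}. \tag{9}$$
Since $\sum_QG(Q)\le1$, the pyramids with base $u$ have total weight at most $2w(u)$.

We also record a sharper bound for later use. Let $\mathcal P(u)$ be the set of pyramids with base $u$ that contain no other piece of the same agent. These are still generated if the private lock of the base makes no choice. In that version of the procedure, the factors for the base multiply to at least $1-2\eta$. Hence
$$\sum_{Q\in\mathcal P(u)}w(Q)\ \le\ \frac{w(u)}{1-2\eta}\ \le\ (1+3\eta)\,w(u). \tag{10}$$

**Factoring a heap.** Let $\mathcal Q_m$ consist of the pyramids whose base belongs to $m$ and whose other pieces belong to agents numbered below $m$. Every heap is uniquely a product of zero or more members of $\mathcal Q_1$, followed by zero or more members of $\mathcal Q_2$, and so on.

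To see this, let $m$ be the largest agent with a piece in the heap. Its current piece and everything above it form a member of $\mathcal Q_m$, which can be split off as the last factor. Conversely, the last factor of any such product is exactly this set of pieces. Induction on the number of pieces gives existence and uniqueness.

Let $\zeta_m=\sum_{Q\in\mathcal Q_m}w(Q)$. Then $\zeta_m\le2q\le1/4$, and
$$Z=\prod_m(1-\zeta_m)^{-1}<\infty.$$

**Sampling.** A *trial* for $m$ draws $u\sim\mu^m$ and grows a pyramid $Q$ from it. It rejects if the growth fails or $Q\notin\mathcal Q_m$. Otherwise it accepts with probability $w(Q)/(\mu^m(u)G(Q))$, which is at most $2q$ by (9). A trial thus accepts each $Q\in\mathcal Q_m$ with probability exactly $w(Q)$.

For $m=1,\dots,n$, run trials and append the accepted pyramids until the first rejection. By unique factorization, the result is $h$ with probability $w(h)\prod_m(1-\zeta_m)=\nu(h)$. Each agent needs at most $4/3$ trials in expectation. The geometric tail on the number of levels makes the expected cost of a trial polynomial. □

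### A.3 Proof of Lemma 2

**(a)** If two pieces have intersecting claims, one lies above the other, so they are not both granted.

Suppose that the current piece $u$ of agent $m$ is not granted. Then some current piece $v$ above it satisfies $K(u)\cap K(v)\neq\varnothing$. The owner of $v$ has at most one turn before $m$'s next turn. If it does not move, $v$ remains above $u$. If it lays $v'$, then $K(v)\subseteq B(v')$ by (3), so $v'$ overlaps $u$ and lies above it. In both cases $m$ cannot move.

**(b)** The heaps in which $m$ can move correspond bijectively to pairs $(h,u)$, where $h$ is any heap and $u\in U^m$. Their probabilities are
$$\nu(h\cdot u)=\nu(h)\,q\,\mu^m(u).$$
The turn of $m$ keeps $h$ and applies $P^m$ to $u$. It fixes all other heaps. Since $\mu^mP^m=\mu^m$, every turn preserves $\nu$. The probability in question is therefore
$$\sum_{v\in U^m}\nu(h)\,q\,\mu^m(v)\,P^m(v,u)=\nu(h)\,w(u).$$

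**(c)** We use the recurrence theorem for stationary chains (Kac, 1947) in the following standard form. Let a Markov chain on a countable set $\Omega$ have a finite invariant measure $\nu$. Start it from $\nu(\cdot\,|A)$, where $\nu(A)>0$, and let $N\geq 1$ be the first return time to $A$. Then $\mathbb E[N]\le\nu(\Omega)/\nu(A)$, and the state at time $N$ again has law $\nu(\cdot\,|A)$. Irreducibility is not needed, since the usual statement applies to each recurrent class.

Fix $u\in U^m$. Let $\Omega$ be the set of heaps in which $m$ has a current piece of type $u$. Let $A\subseteq\Omega$ be the set of heaps of the form $h\cdot u$.

A turn of another agent preserves $\nu$, and it maps both $\Omega$ and its complement into themselves. So $\nu$ restricted to $\Omega$ is invariant for the chain whose single step consists of the turns of $m+1,\dots,n,1,\dots,m-1$. Starting from $A$, the number of rounds until $m$ moves is the return time of this chain to $A$.

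We have $\nu(A)=w(u)$, and $\nu(\cdot\,|A)$ is the law of $h\cdot u$ with $h\sim\nu$. Every heap in $\Omega$ can be written as $h\cdot Q$ with $Q\in\mathcal P(u)$, by splitting off the current piece of $m$ and everything above it. By (10), $\nu(\Omega)\le(1+3\eta)w(u)$.

Taking $u=u_0$ gives $\mathbb E[N_0]\le1+3\eta$. It also shows that, when $u_0$ is removed, the remaining heap has law $\nu$. The piece $u_1$ is thus laid on a heap with law $\nu$, and the claim follows by induction and the strong Markov property. □

### A.4 Proof of Theorem 1

**The system is light.** A step-$t$ type $u$ has weight $\omega\Pr[u_t=u]$. Fix a unit $(o,i)$ and a step $t$. The seed selects each unit of $o$ with probability $1/\widehat\rho(o)$, independently of the trajectory. By (2), the probabilities that $(o,i)\in C_t$ sum to at most 1 over the agents.

A given time stamp is claimed at no more than $2\Delta$ values of $t$, and each claim is blocked at two steps. Every lock other than the private ones therefore has load at most $4\omega\Delta$. Since $|B(u)|\le4d$ and $q\le1/192$, condition (4) holds with
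$$\eta=16\,d\,\omega\Delta=\frac{\Delta}{24\,T}=\frac1{24L}.$$

**The biases are valid.** Consider a prescribed run. If $u_j$ is laid in round $y_j$, then $y_{j+1}=y_j+N_j$. By Lemma 2(a), its first grant satisfies
$$y_j\ \le\ j+W_j\ \le\ y_j+N_j-1 .$$
With $W_{-1}=0$ and $N_{-1}=1$, this gives
$$0\ \le\ W_t-W_{t-1}\ \le\ (N_{t-1}-1)+(N_t-1). \tag{11}$$

The variable $W_{t-1}$ is determined before $u_t$ is laid, so $F_{t-1}$ and $F_t$ can be evaluated on the same run. The function $f$ is nonincreasing and drops by at most $1/\Delta$ per step. By (11) and Lemma 2(c),
$$0\ \le\ F_{t-1}-F_t\ \le\ \frac{6\eta}{\Delta}=\frac1{4T}.$$
Since $F_{-1}\ge1/2$, we have $F_t\ge1/4$ for all $t<T$. Hence $F_{t-1}\le(1+1/T)F_t$, and
$$F_t-\beta F_{t-1}\ \ge\ \frac{F_t}{T+2}\ \ge\ \frac1{4(T+2)}. \tag{12}$$
In particular, $0<b_t<1$.

**The simulation has the right law.** Episodes of one agent begin at least $T+1$ rounds apart, so at most one is adopted. Until adoption, the real agent has paused and its state has not been consulted. That state has law $\alpha^m$ and is independent of the simulation so far.

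By Lemma 2(a), each piece of the adopted episode is granted in a round before the next piece is laid. If its action is executed, the resulting state is therefore available in time, and pausing preserves it. Whether real or simulated, $s_{t+1}$ is a fresh draw from $p^m(\cdot|s_t,a_t)$.

The heap thus evolves exactly as in Section 3.2, whatever the coins show. Given its evolution, the coins may be regarded as independent, with biases $b_t$.

**The policy is feasible.** Suppose two agents execute steps $t$ and $t'$ in round $\tau$. Both $\tau-t$ and $\tau-t'$ lie in $[0,\Delta)$, so $\lfloor t/\Delta\rfloor$ and $\lfloor t'/\Delta\rfloor$ differ by at most one. The two pieces therefore have a time stamp in common. If they also asked for a common unit, their claims would intersect, contrary to Lemma 2(a).

**The scaling is exact.** Fix an agent, a step $t<T$, and a path $u_0,\dots,u_t$. Let $\pi$ be the probability that an episode begins with this path.

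By Lemma 2(b), for each $i<\Delta$, the probability that an episode starts in round $i$ and follows this path is $\omega\pi$. Conditional on this event, the heap on which $u_0$ is laid has law $\nu$. The agent's later types are drawn independently of that heap. So the continuation is the prescribed run, shifted by $i$ rounds.

By (11), $W_0\le\dots\le W_t$. Step $t$ is therefore executed exactly when $i+W_t<\Delta$ and the first $t+1$ coins show heads. It is then executed in round $i+t+W_t$. The total discounted probability of executing step $t$ along this path is
$$
\begin{aligned}
\omega\pi\,\Big(\prod_{j=0}^t b_j\Big)\sum_{i<\Delta}\mathbb E\big[\gamma^{\,i+t+W_t}\,\mathbf 1\{i+W_t<\Delta\}\big]
&=\omega\pi\cdot\frac{\beta^{t+1}f(0)}{F_t}\cdot\gamma^t\Delta F_t\\
&=c_t\,\pi .
\end{aligned}
$$
Summing over the paths with $(s_t,a_t)=(s,a)$ gives $c_t\,x^m_t(s,a)$. Summing over $t$ proves (6).

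**The coins can be tossed efficiently.** To toss a coin of bias $F_t$, simulate an independent prescribed run using Lemma 1, and then toss a coin of bias $f(W_t)$. At most $t+\Delta$ rounds are needed, since $f$ vanishes from $\Delta$ on. In the same way we obtain a coin of bias $g_1=\beta F_{t-1}$.

Let $g_2=F_t-g_1$ and $\epsilon=1/(4(T+2))$. By (12), $g_2\ge\epsilon$. Choosing uniformly between the $g_1$-coin and the complement of the $F_t$-coin gives a coin of bias $(1-g_2)/2$.

Huber (2016, Theorem 1) gives an algorithm that, for known $C>1$ and $\epsilon>0$, turns a coin of unknown bias $p\le(1-\epsilon)/C$ into an exact coin of bias $Cp$. It uses at most $9.5\,C/\epsilon$ tosses in expectation. Apply it with $C=2$ and complement the output. This gives a coin of bias $g_2$ from $O(T)$ tosses in expectation.

Now repeatedly choose one of the $g_1$-coin and the $g_2$-coin uniformly and toss it, until a head appears. That head comes from the $g_1$-coin with probability $g_1/(g_1+g_2)=b_t$. The expected number of attempts is $2/F_t\le8$.

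The policy needs at most $nT$ such coins. All its other work also takes expected polynomial time. □

### A.5 Proof of Theorem 2

Define $v^m$ like $\tilde v^m$, using the true rewards. By (6), and since pausing earns nothing, agent $m$'s expected discounted reward when $x$ is executed is exactly $v^m(x)$. Its expected utility is thus
$$v^m(x^*)+\sum_{m'\ne m}\tilde v^{m'}(x^*)\ -\ \max_{x\in X}\sum_{m'\ne m}\tilde v^{m'}(x).$$
Neither $X$ nor the last term depends on its report. A truthful report makes $x^*$ maximize the sum of the other terms over $X$, so it is optimal. The resulting utility is nonnegative because $v^m\ge0$. The payment (8) is nonnegative because $x^*\in X$.

Let $x\in X$ be the state-action probabilities of a policy attaining $\mathrm{OPT}_T$. Under truthful reports, (5) and nonnegativity of rewards give
$$\sum_m v^m(x^*)\ \ge\ \sum_m v^m(x)\ \ge\ \frac{\mathrm{OPT}_T}{6000\,dL}.$$
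The second bound follows from (1). The auction solves $n+1$ linear programs of polynomial size and then runs the policy of Theorem 1. □

### A.6 Proof of Theorem 3

In $k$-dimensional matching, one seeks a largest set of disjoint edges in a $k$-partite, $k$-uniform hypergraph. Lee, Svensson, and Thiery (2024, Theorem 1.1) show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be approximated in polynomial time within $k/13$ for any sufficiently large fixed $k$. Their proof is a gap reduction, so it also excludes randomized algorithms. Choose $k_0\ge52$ large enough for their result.

Given such a hypergraph with $n\ge1$ edges, divide its parts into $\ell$ groups of $d$. Each vertex becomes a unit-supply resource, and each edge becomes an agent. The agent has a chain of $\ell$ blocks of $D$ steps. Every step in block $j$ needs the agent's $d$ vertices in group $j$. The last step earns 1, and there are no other rewards. The agent may pause at any time.

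Let $M^*$ be the size of a largest matching. The agents of such a matching can all finish without delay, so
$$\mathrm{OPT}_T\ge\gamma^{\ell D-1}M^*.$$

Consider one run of a feasible policy. Let $S_b$ be the set of agents that finish with a delay of less than $bD$ rounds. These agents perform the $D$ steps of block $j$ within a common window of $(b+1)D-1$ rounds. Hence each vertex lies in at most $b$ edges of $S_b$. In particular, $S_1$ is a matching, and greedy selection finds a matching of size at least $|S_b|/(kb)$ in $S_b$.

Simulate $(\ell+n)D$ rounds. Let $M$ be the size of the largest matching found in this way for $b\le n$, taking a single edge if all these sets are empty. Using $\gamma^D\le k^{-2}$, the welfare of the whole run, divided by $\gamma^{\ell D-1}$, is at most
$$\sum_{b=1}^n k^{-2(b-1)}|S_b|+n\,k^{-2n}\ \le\ M\Big(1+\sum_{b\ge2}b\,k^{3-2b}\Big)+1\ \le\ 3M .$$

If the expected welfare is at least $(52/k)\,\mathrm{OPT}_T$, then $\mathbb E[M]\ge52M^*/(3k)$. Since $M\le M^*$,
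$$\Pr\Big[M\ge\frac{13M^*}{k}\Big]\ \ge\ \frac{52}{3k}-\frac{13}{k}\ =\ \frac{13}{3k}.$$
The best of $O(k)$ independent runs is therefore a $k/13$-approximation with probability at least $9/10$. The expected time is polynomial, and Markov's inequality allows a polynomial cutoff that keeps the success probability above $2/3$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
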